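# A Short Proof That Saliency Diffusion Is Monotone Submodular Exactly When Its Seed Residuals Are Nonnegative

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion from a few seed nodes is a common way to compute visual saliency, and submodularity justifies choosing the seeds greedily. Liu, Cao, Lin and Shan state that the solution of their Linear Elliptic System with Dirichlet boundary (LESD) is monotone and submodular in the seed set for all nonnegative seed scores. However, both properties can fail on three nodes, so the statement needs a further hypothesis. This paper identifies that hypothesis and gives a short proof under it. Call the *residual* of a candidate seed the amount by which its score exceeds its diffusion update when all candidates are seeded. We show that the solution is monotone and submodular at every node if and only if no residual is negative. The proof subtracts the solution from the fully seeded one and expands the difference as a sum over walks that avoid the seeds. Monotonicity, submodularity and the converse are all read off this one identity.

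## 1. Introduction

Many problems in vision and network analysis ask where to fix the values of a linear diffusion so that its steady state is as large as possible. Examples include cosegmentation [2], opinion maximization [3] and saliency detection [1]. The guarantee for greedy selection rests on the steady state being a monotone submodular function of the fixed nodes.

Proofs of this property fall roughly into two groups, probabilistic and algebraic. The probabilistic proofs follow a random walk until it is absorbed. Gionis et al. [3] track how the absorption probabilities change when a seed is added. Very recently, Allagan et al. [4] write the payoff of each trajectory as a maximum over the seeds. Both arguments give every seed the same score. The algebraic proofs study principal submatrices. For example, Li et al. [5] show that the inverse of a grounded Laplacian is entrywise supermodular.

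Liu et al. [1, Theorem 1] assert the property for a system with a guidance term and arbitrary nonnegative seed scores. **As printed, that theorem is false**, even when the scores are read from the guidance map as they propose (Section 5). The strongest possible replacement is a theorem covering every instance in which their conclusion is true. We prove such a theorem by an argument that needs no auxiliary lemma.

### 1.1. Paper Contributions

The idea is to measure what the solution still lacks compared with the fully seeded solution. This deficit is zero at every seed, whatever its score, so adding a seed simply deletes terms from a fixed sum. Our contributions are as follows:

- We give a self-contained proof that the LESD solution is monotone and submodular when all residuals are nonnegative. It uses one subtraction and one geometric series.
- The same identity shows that a single negative residual destroys monotonicity. The hypothesis therefore cannot be weakened.
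- Under this hypothesis we recover the greedy guarantee of [1]. The hypothesis always holds for a large enough common seed score.

The ingredients are classical and are credited in Section 4.

### 1.2. Notations

Throughout, $\mathcal V$ is a finite set of nodes, and $[E]$ equals $1$ if $E$ holds and $0$ otherwise. For a set function $h$ and $a\notin\mathcal S$, the *gain* of $a$ at $\mathcal S$ is $h(\mathcal S\cup\{a\})-h(\mathcal S)$. The function is *monotone* if all gains are nonnegative. It is *submodular* if the gain of each $a$ does not increase when $\mathcal S$ is enlarged.

A *walk from $p$* is a sequence of nodes $\gamma=(p_0,\dots,p_m)$ with $p_0=p$ and $m\ge0$ steps. Repetitions are allowed. The walk *visits* $a$ if some $p_i$ equals $a$, and it *avoids* $\mathcal S$ if no $p_i$ lies in $\mathcal S$.

## 2. Saliency Diffusion Using Walks

This section recalls the discrete system of [1], defines the residuals and states the main theorem.

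### 2.1. Linear Elliptic System with Dirichlet Boundary

The data are similarities $k(p,q)\ge0$, equal to zero for non-neighbors, a guidance map $g\ge0$, a balance parameter $\lambda\ge0$, and a conductance $z\ge0$ to an environment node of score zero. We assume $z+\lambda>0$. Both parameters are positive in the detector of [1]. Put

$$
d_p=z+\sum_{q\in\mathcal V}k(p,q),\qquad P(p,q)=\frac{k(p,q)}{d_p+\lambda},\qquad b(p)=\frac{\lambda g(p)}{d_p+\lambda}.
$$

Let $\mathcal F\subseteq\mathcal V$ be the set of candidate seeds, each with a fixed score $s_p$. The theorem of [1] concerns $\mathcal F=\mathcal V$, while its algorithm takes $\mathcal F$ to be an estimated foreground. For $\mathcal S\subseteq\mathcal F$, the discrete LESD [1, Eq. (3)] is

$$
f(p;\mathcal S)=
\begin{cases}
s_p, & p\in\mathcal S,\\[2pt]
b(p)+\sum_{q}P(p,q)\,f(q;\mathcal S), & p\notin\mathcal S.
\end{cases}
\tag{1}
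$$

The matrix $P$ is nonnegative, and its largest row sum $\rho$ is less than $1$. The right side of (1) is thus a contraction in the maximum norm, so the solution exists and is unique. We write $L(\mathcal S)=\sum_{p\in\mathcal V}f(p;\mathcal S)$ for the total score.

### 2.2. Seed Residuals

Let $u=f(\,\cdot\,;\mathcal F)$ be the fully seeded solution. The *residual* at $p$ is

$$
r(p)=u(p)-b(p)-\sum_qP(p,q)\,u(q).
\tag{2}
$$

By (1), it vanishes outside $\mathcal F$. Computing $r$ takes one linear solve. When $\mathcal F=\mathcal V$ none is needed, because $u(p)=s_p$ and

$$
(d_p+\lambda)\,r(p)=z s_p+\lambda\bigl(s_p-g(p)\bigr)+\sum_q k(p,q)(s_p-s_q).
\tag{3}
$$

We give the walk $\gamma=(p_0,\dots,p_m)$ the weight

$$
W(\gamma)=P(p_0,p_1)\cdots P(p_{m-1},p_m)\,r(p_m),
$$

which is $r(p_0)$ when $m=0$. These weights do not depend on $\mathcal S$.

### 2.3. Theoretical Analysis

The next theorem is the corrected form of [1, Theorem 1]. It is proved in the supplemental material following Section 6.

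**Theorem 1.** *The function $\mathcal S\mapsto f(p;\mathcal S)$ is monotone and submodular on the subsets of $\mathcal F$ for every $p\in\mathcal V$ if and only if $r\ge0$. Moreover, if some residual is negative, then $L$ is not monotone either.*

The reason is that the gain of a new seed is the total weight of the walks that visit it and avoid the old seeds. The theorem also shows that monotonicity of $L$ alone already forces submodularity at every node. We do not classify the instances that are submodular but not monotone.

## 3. Selecting Seeds for Saliency Detection

This section applies Theorem 1 to the choice of seed scores and then to the choice of seeds.

### 3.1. Taking Seed Scores from the Guidance Map

Liu et al. set $s_p=g(p)$. For $\mathcal F=\mathcal V$, formula (3) turns the condition $r\ge0$ into

$$
d_p\,g(p)\ \ge\ \sum_q k(p,q)\,g(q)\qquad\text{for all }p\in\mathcal V.
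$$

This fails whenever a node with $g=0$ has a neighbor with $g>0$. For a smaller candidate set, the condition can be checked for each image by computing (2).

### 3.2. Optimizing Saliency Seeds

The detector of [1] maximizes either $L$ or a penalized objective $\hat L(\mathcal S)=L(\mathcal S)-\sum_{p\in\mathcal S}w(p)$, with $w$ fixed. The following statement replaces their Corollary 2.

**Corollary 2.** *Suppose $r\ge0$. Then $L$ is monotone and submodular, and $\hat L$ is submodular. For $1\le n\le|\mathcal F|$, the set $\mathcal S_n$ obtained from $\emptyset$ by $n$ greedy steps for $L$ satisfies*

$$
L(\mathcal S_n)\ \ge\ (1-1/e)\max_{\mathcal S\subseteq\mathcal F,\ |\mathcal S|\le n}L(\mathcal S).
$$

*For any $\mathcal F$, the hypothesis $r\ge0$ holds if all candidates have a common score $c\ge\frac{\lambda}{z+\lambda}\max g$.*

In particular, if $g$ takes values in $[0,1]$, giving every seed the score $1$ restores the guarantee on every image.

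## 4. Discussions

We now compare the proof with earlier ones and identify what it borrows.

### 4.1. Comparison to Existing Proofs

The proof of Liu et al. is in supplemental material that we were unable to consult. By Section 5, it cannot establish the printed statement without a further assumption. The closest earlier result in vision is that of Kim et al. [2] on temperature under linear anisotropic diffusion.

The shortest related proof we know is that of Allagan et al. [4, Theorems 2.3 and 4.1], for unit scores and no guidance term. It establishes a hitting-time representation by the Markov property, rewrites each trajectory's payoff as a maximum, checks that a maximum is submodular, and takes expectations. This requires that meeting a seed earlier never lowers the payoff. With unequal scores that can fail even when $r\ge0$ (Section 5.2). Our proof needs neither hitting times nor a comparison of payoffs. Since it uses only $P\ge0$ and $\rho<1$, it also gives their Theorem 4.1.

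Gionis et al. [3, Theorem 4.2] allow a guidance term. Their model is the case $z=0$, $\lambda=1$, $0\le g\le1$, $s\equiv1$ of Corollary 2. They add an absorbing copy of each node and compare absorption probabilities, using the fact that seeds carry the largest value. In our proof the guidance term cancels in the first subtraction.

For symmetric similarities, one could make that subtraction and then apply Li et al. [5, Lemma 5.1]. Their lemma is proved by interpolating between matrices, integrating the derivative of an inverse, and inverting in blocks. Expanding in walks avoids all three steps.

### 4.2. Submodularity in Matrix Analysis and Potential Theory

Counting the walks that stay inside a set is a known way to prove supermodularity. Friedland and Gaubert [6, Lemma 4] use it with closed walks to treat traces of principal submatrices. Writing a diffusion objective as a nonnegative combination of coverage functions is familiar from Kempe et al. [7].

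In potential-theoretic terms, $r\ge0$ says that $u-f(\,\cdot\,;\emptyset)$ is excessive for $P$. Its reduced function on $\mathcal S$ is then $f(\,\cdot\,;\mathcal S)-f(\,\cdot\,;\emptyset)$. The "if" part of Theorem 1 is thus a finite form of the classical strong subadditivity of reduced functions (see [8, 9]), and identity (5) below is a form of Dynkin's formula [10].

We claim neither fact as new, and the proof does not invoke them. A proof by the minimum principle would make three successive comparisons, to obtain $f\le u$, then monotonicity, then submodularity. Our contribution is to obtain the LESD theorem and its exact range of validity from a single expansion.

## 5. Exact Examples

Take $\mathcal V=\mathcal F=\{1,2,3\}$, with $k(p,q)=1$ for $p\ne q$ and $k(p,p)=0$. Let $s=g=(1,\varepsilon,\varepsilon)$ with $0<\varepsilon\le1$, and put

$$
D=2+z+\lambda,\qquad \delta=1-(1+z)\varepsilon .
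$$

By (3), $r(1)\ge0$ and $r(2)=r(3)=-\delta/D$. Hence $r\ge0$ exactly when $\varepsilon\ge1/(1+z)$.

### 5.1. Failure of the Unrestricted Statement

Let $\varepsilon<1/(1+z)$, so that $\delta>0$. If only node $1$ is seeded, the other two nodes share a value $x$ with $Dx=\lambda\varepsilon+1+x$. If one of them is seeded as well, the remaining node has a value $y$ with $Dy=\lambda\varepsilon+1+\varepsilon$. Solving gives:

| $\mathcal S$ | $\{1\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|
| $f(3;\mathcal S)-\varepsilon$ | $\delta/(D-1)$ | $\delta/D$ | $0$ | $0$ |
| $L(\mathcal S)-1-2\varepsilon$ | $2\delta/(D-1)$ | $\delta/D$ | $\delta/D$ | $0$ |

In each row, the gain of node $3$ at $\{1,2\}$ is $-\delta/D<0$, and its gain at $\{1\}$ is strictly smaller. So $f(3;\cdot)$ and $L$ are neither monotone nor submodular, although all scores are positive. This refutes Theorem 1 and Corollary 2 of [1] as printed, for every allowed $z$ and $\lambda$. It has no bearing on the experimental results reported there.

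### 5.2. A Valid Instance with Unequal Scores

Let $\lambda=0$, $z>0$ and $\varepsilon=1/(1+z)$. Then $r\ge0$, so Theorem 1 gives monotonicity and submodularity.

In the hitting-time representation, a trajectory earns the score of the first seed it meets, discounted by $2/(2+z)$ per step. A trajectory beginning $2,1,\dots$ earns $2/(2+z)$ when $\mathcal S=\{1\}$, but only $1/(1+z)$ when $\mathcal S=\{1,2\}$. Its payoff decreases, so the trajectory-by-trajectory argument of [4] does not cover this instance.

## 6. Conclusions

The LESD solution is monotone and submodular at every node exactly when the seed residuals are nonnegative. Both directions follow from writing its deficit as a sum over walks that avoid the seeds. The condition can be checked with one linear solve, and it always holds for unit seed scores and a guidance map with values in $[0,1]$.

## Supplemental Material: Proofs

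**Proof of Theorem 1.** Fix $\mathcal S\subseteq\mathcal F$ and let $v=u-f(\,\cdot\,;\mathcal S)$. On $\mathcal S$ both functions equal the seed scores, so $v=0$ there. Outside $\mathcal S$, combine (1) and (2). This gives

$$
v(p)=[p\notin\mathcal S]\Bigl(r(p)+\sum_qP(p,q)\,v(q)\Bigr)\qquad\text{for all }p\in\mathcal V.
\tag{4}
$$

Applying (4) $m$ times expresses $v(p)$ as the total weight of the walks from $p$ that avoid $\mathcal S$ and have fewer than $m$ steps, plus a remainder of absolute value at most $\rho^m\max|v|$. The $m$-step walks from $p$ have total absolute weight at most $\rho^m\max|r|$. Letting $m\to\infty$ therefore gives the absolutely convergent sum

$$
u(p)-f(p;\mathcal S)=\sum_{\substack{\gamma\text{ from }p\\ \gamma\text{ avoids }\mathcal S}}W(\gamma).
\tag{5}
$$

Hence, for $a\in\mathcal F\setminus\mathcal S$,

$$
f(p;\mathcal S\cup\{a\})-f(p;\mathcal S)=\sum_{\substack{\gamma\text{ from }p\\ \gamma\text{ avoids }\mathcal S\text{ and visits }a}}W(\gamma).
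\tag{6}
$$

If $r\ge0$, every term of (6) is nonnegative, which proves monotonicity. Enlarging $\mathcal S$ only removes terms, which proves submodularity.

Conversely, suppose $r(a)<0$. Then $a\in\mathcal F$, and we take $\mathcal S=\mathcal F\setminus\{a\}$. A walk avoiding $\mathcal S$ ends either at $a$ or outside $\mathcal F$, where $r=0$. So no term of (6) is positive. For $p=a$, the zero-step walk contributes $r(a)<0$. Adding $a$ thus strictly decreases both $f(a;\cdot)$ and $L$. ∎

**Proof of Corollary 2.** The gains of $L$ are sums of gains of the functions $f(p;\cdot)$. The gain of $a$ for $\hat L$ differs from that for $L$ by the constant $w(a)$. The first assertions therefore follow from Theorem 1.

Nemhauser, Wolsey and Fisher [11] proved that if $h$ is monotone and submodular with $h(\emptyset)=0$, then $n$ greedy steps attain at least $(1-1/e)\max_{|\mathcal S|\le n}h(\mathcal S)$. Apply this to $h=L-L(\emptyset)$. The stated bound follows because $f(\,\cdot\,;\emptyset)=\sum_{m\ge0}P^mb\ge0$, so $L(\emptyset)\ge0$.

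Finally, give every node of $\mathcal V$ the score $c$. The right side of (3) becomes $(z+\lambda)c-\lambda g(p)\ge0$. By Theorem 1, each $f(p;\cdot)$ is monotone and submodular on the subsets of $\mathcal V$, and hence on those of any $\mathcal F$. The converse part of Theorem 1 then gives $r\ge0$ for that $\mathcal F$. ∎
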